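\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{A Scaling Proof of Convergence for the Capacity Offload Game under Weak Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless service providers that offload traffic to unlicensed spectrum must divide their power between a private band and a shared band. Zhang, Zhang and Ling modeled this choice, for frequency-flat channels, as a capacity offload game (COG). They proved that if interference is weak enough for every best response to be affine on the whole strategy space, then the game has a unique Nash equilibrium, to which both simultaneous-move and alternating-move best-response dynamics converge. We give a short proof of this theorem for any number of players. One round of either dynamic is an affine map from the cube of strategy profiles into a smaller cube, and scaling shows that such a map is a contraction. The proof needs no row-sum estimate, no eigenvalues, and no induction on the errors within a round. It also covers equality in the interference condition and gives a geometric rate. For completeness, we derive the same authors' two-player convergence theorem, which allows arbitrary interference, by a classical monotonicity argument.
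\end{abstract}

\section{\textsc{Introduction}}
\label{sect:intro}

Unlicensed spectrum offers a wireless service provider (WSP) extra capacity, but the benefit depends on how much power its competitors transmit there. If each WSP keeps adjusting its power to the interference it measures, one would like to know whether the adjustments settle down. Zhang, Zhang and Ling \cite{zzl} studied this question through the capacity offload game (COG), in which each of $K$ WSPs splits a power budget between its own band and a band common to all.

Their main convergence result \cite[Theorems 5--7]{zzl} assumes a weak-interference condition that makes all best responses affine. It states that the Nash equilibrium (NE) is unique, and that best-response dynamics converge to it from any initial profile, whether the players move simultaneously or in turn. The proof applies Gershgorin's theorem twice. For alternating moves it multiplies $K$ update matrices and bounds the absolute row sums of the product by induction.

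The shortest earlier route that we know is the standard maximum-norm contraction argument; see Bertsekas and Tsitsiklis \cite[Sec.~3.1]{bt}. It has three steps:
\begin{enumerate}
\item bound the Lipschitz constant of each best response by summing the absolute values of its coefficients;
\item carry this bound through the $K$ moves of an alternating round, by induction on the errors of the players who have already moved;
\item iterate the resulting contraction.
\end{enumerate}
Scutari, Palomar and Barbarossa \cite{spb} used this approach for iterative waterfilling, with a general asynchronous convergence theorem in place of the second step. Related diagonal-dominance results for games are due to Gabay and Moulin \cite{gm} and to Bayer, Kozics and Sz\H{o}ke \cite{bks}. These results also apply to best responses that are not affine.

We show that, for the theorem of \cite{zzl}, a single scaling identity replaces the first two steps. A WSP that plays a best response always keeps a definite fraction of its power in its private band. Once everyone has moved, the profile therefore lies in a cube of some side $q<1$, whatever the order of the moves. Under weak interference a round is an affine map, and an affine map that sends the unit cube into a cube of side $q$ multiplies maximum-norm distances by at most $q$. Thus we need only the range of a round. We never estimate its coefficients or follow an error from move to move, and the two dynamics are handled together.

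The geometric principle is known. Atkins, Barnsley, Vince and Wilson \cite[Proposition 6.6 and Theorem 6.7]{abvw} show that affine maps sending a convex body $C$ into its interior contract the norm with unit ball $C-C$. The same scaling underlies contractive sets in control theory \cite{blanchini}. Our contribution is to apply it to a whole round of play on the strategy cube, where its hypothesis is immediate. We prove the case we need in Lemma \ref{lem:cube}.

For two players and arbitrary interference, \cite[Theorem 4]{zzl} settles convergence by a case analysis of the network parameters. We include a proof without cases, so that all the convergence theorems of \cite{zzl} are covered. That proof is the classical monotone iteration for supermodular games \cite{topkis, vives}, and we claim no novelty for it. Mochaourab and Jorswieck \cite{mj} had already applied supermodularity to two links with private and shared bands. None of our proofs relies on a cited result.

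Section \ref{sect:model} recalls the game, and Section \ref{sect:NE} derives its best responses. Section \ref{sect:dynamics} proves the convergence theorems; the main one is Theorem \ref{thm:main}. Section \ref{sect:examples} illustrates the rate, and Section \ref{sect:conclusion} concludes.

\section{\textsc{Model and Game-theoretic Setting}}
\label{sect:model}

\subsection{System model}

We use the frequency-flat model of \cite{zzl}. The WSPs are indexed by $\mathcal{K}=\{1,\dots,K\}$. The shared band takes a fraction $\alpha>0$ of the total bandwidth, and the private band of WSP $k$ takes a fraction $\beta_k>0$. WSP $k$ has power $P_k>0$. It spends a fraction $x_k\in[0,1]$ in its private band and the rest in the shared band. The normalized gain from transmitter $j$ to receiver $k$ is $c_{j,k}\geq 0$, with $c_{k,k}>0$, and the noise density is $n_0>0$.

At a profile $\bx=(x_1,\dots,x_K)$, receiver $k$ sees the interference
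\[
I_k(\bx)=\sum_{j\neq k}P_jc_{j,k}(1-x_j)\geq 0
\]
and achieves the rate
\begin{equation}
\label{eq:rate}
u_k(\bx)=\alpha\log_2\left(1+\frac{(1-x_k)P_kc_{k,k}}{n_0\alpha+I_k(\bx)}\right)
+\beta_k\log_2\left(1+\frac{x_kP_kc_{k,k}}{n_0\beta_k}\right).
\end{equation}

\subsection{Game-theoretic model}

The COG has players $\mathcal{K}$, utilities (\ref{eq:rate}), and the cube $X=[0,1]^K$ as its set of strategy profiles. We write $\bx_{-k}$ for the strategies of the players other than $k$, and $\|\bx\|=\max_k|x_k|$.

\begin{defn}[Nash equilibrium]
A profile $\bx^*\in X$ is an NE if, for every $k$, the strategy $x_k^*$ maximizes $u_k(\cdot,\bx^*_{-k})$ over $[0,1]$.
\end{defn}

\section{\textsc{Best Responses and Nash Equilibria}}
\label{sect:NE}

We repeat the short calculation of the best responses from \cite{zzl}. With $p_k=P_kc_{k,k}$,
\begin{equation}
\label{eq:derivative}
\frac{\partial u_k}{\partial x_k}=\frac{p_k}{\ln 2}\left[\frac{\beta_k}{n_0\beta_k+p_kx_k}-\frac{\alpha}{n_0\alpha+I_k(\bx)+p_k(1-x_k)}\right].
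\end{equation}
Clearing the positive denominators shows that this has the sign of $\beta_k(p_k+I_k(\bx))-(\alpha+\beta_k)p_kx_k$. So player $k$ has the unique best response
\begin{equation}
\label{eq:BR}
\BR_k(\bx)=\min\{f_k(\bx),1\},\qquad
f_k(\bx)=\frac{\beta_k}{\alpha+\beta_k}\left(1+\frac{I_k(\bx)}{P_kc_{k,k}}\right),
\end{equation}
which depends only on $\bx_{-k}$. The NEs are the profiles with $x_k=\BR_k(\bx)$ for all $k$. Since $I_k\geq0$, we have on $X$
\begin{equation}
\label{eq:range}
1-q\leq \BR_k(\bx)\leq 1,\qquad\text{where}\quad q=\max_{j\in\mathcal{K}}\frac{\alpha}{\alpha+\beta_j}<1.
\end{equation}

As observed in \cite{zzl}, mixed strategies add no equilibria. Indeed, (\ref{eq:derivative}) is strictly decreasing in $x_k$. The expected utility of player $k$ against any mixed strategies of the others is therefore strictly concave in $x_k$, and has only one maximizer.

\section{\textsc{Best-response Dynamics}}
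\label{sect:dynamics}

\subsection{The two dynamics}

Let $M_k:X\to X$ be the move of player $k$, which replaces $x_k$ by $\BR_k(\bx)$ and leaves the other coordinates unchanged. The simultaneous-move best-response dynamic (SMBRD) and the alternating-move best-response dynamic (AMBRD) repeat, respectively, the rounds
\[
S=(\BR_1,\dots,\BR_K)\qquad\text{and}\qquad R=M_K\circ\cdots\circ M_1.
\]
The NEs are exactly the fixed points of $S$. An NE is fixed by every $M_k$, and hence by $R$.

It suffices to study AMBRD at the ends of rounds, because during a round each coordinate equals either its value at the start or its value at the end. An incomplete first round only changes the initial profile.

\subsection{Convergence for Two-player COGs}

\begin{thm}[Two players, arbitrary interference]
\label{thm:two}
Let $K=2$. AMBRD converges to an NE from every initial profile. SMBRD does so if and only if the NE is unique.
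\end{thm}
\begin{IEEEproof}
Write the best responses as $\BR_1(x_2)$ and $\BR_2(x_1)$. Both are continuous and nonincreasing, so $\varphi=\BR_1\circ\BR_2$ is a continuous nondecreasing map of $[0,1]$ into itself. Every orbit of $\varphi$ is thus monotone and converges to a fixed point. The NEs are the pairs $(s,\BR_2(s))$ with $\varphi(s)=s$.

For AMBRD, $R^{n+1}(\bx)=(\varphi^n(s),\BR_2(\varphi^n(s)))$ with $s=\BR_1(x_2)$, and this converges to an NE.

For SMBRD, $x_1(t+2)=\varphi(x_1(t))$. If $\bx^*$ is the only NE, then the even and odd subsequences of $x_1(t)$ both tend to $x_1^*$, and $x_2(t+1)=\BR_2(x_1(t))\to x_2^*$. If $\bx$ and $\by$ are distinct NEs, then $S$ interchanges the distinct profiles $(x_1,y_2)$ and $(y_1,x_2)$, so SMBRD started there does not converge.
\end{IEEEproof}

\subsection{Convergence for $K$-player COGs with Affine Best Responses}

We turn to the main theorem, whose proof does not use Theorem \ref{thm:two}. Its hypothesis is
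\begin{equation}
\label{eq:weak}
\sum_{j\neq k}P_jc_{j,k}\leq\frac{\alpha}{\beta_k}P_kc_{k,k}\qquad\text{for all }k\in\mathcal{K},
\end{equation}
which \cite{zzl} assumes with strict inequalities. The left side is the maximum of $I_k$ on $X$, so (\ref{eq:weak}) says exactly that $f_k\leq1$ on $X$. Hence $\BR_k=f_k$ is affine on $X$. This is our only use of (\ref{eq:weak}).

\begin{lem}[Scaling]
\label{lem:cube}
If $T:X\to[1-q,1]^K$ is affine, then
\[
\|T(\bx)-T(\by)\|\leq q\|\bx-\by\|\qquad\text{for all }\bx,\by\in X.
\]
\end{lem}
\begin{IEEEproof}
We may assume $d=\|\bx-\by\|>0$. The coordinatewise positive and negative parts $\mathbf{v},\mathbf{w}$ of $(\bx-\by)/d$ lie in $X$, and $\bx-\by=d(\mathbf{v}-\mathbf{w})$. Since $T$ is affine,
\[
T(\bx)-T(\by)=d\,\bigl(T(\mathbf{v})-T(\mathbf{w})\bigr).
\]
Both $T(\mathbf{v})$ and $T(\mathbf{w})$ lie in $[1-q,1]^K$, so they are at most $q$ apart.
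\end{IEEEproof}

\begin{thm}[Main theorem]
\label{thm:main}
A $K$-player COG satisfying (\ref{eq:weak}) has a unique NE $\bx^*$, and both SMBRD and AMBRD converge to it from every initial profile. More precisely, for $T\in\{S,R\}$, $\bx\in X$ and $n\geq0$,
\begin{equation}
\label{eq:bound}
\|T^n(\bx)-\bx^*\|\leq q^n\|\bx-\bx^*\|.
\end{equation}
\end{thm}
\begin{IEEEproof}
The best responses are affine, so $S$ and all the $M_k$ are affine maps of $X$ into itself, and so is the composition $R$. Each coordinate of $S(\bx)$ or $R(\bx)$ is a best response to some profile in $X$, so it lies in $[1-q,1]$ by (\ref{eq:range}). Thus Lemma \ref{lem:cube} applies to both $S$ and $R$.

In particular $\|S^{n+1}(\mathbf{0})-S^n(\mathbf{0})\|\leq q^n$. These steps are summable, so $S^n(\mathbf{0})$ converges to some $\bx^*\in X$. By continuity $S(\bx^*)=\bx^*$, so $\bx^*$ is an NE. As both $S$ and $R$ fix $\bx^*$, the lemma gives (\ref{eq:bound}). If $\bx$ is any NE, then (\ref{eq:bound}) with $n=1$ reads $\|\bx-\bx^*\|\leq q\|\bx-\bx^*\|$, so $\bx=\bx^*$.
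\end{IEEEproof}

The description of the equilibrium in \cite{zzl} follows as well. Write $S(\bx)=A\bx+\mathbf{b}$. Since $X-X$ is the unit ball, the lemma gives $\|A\|\leq q<1$, and so $\bx^*=(I-A)^{-1}\mathbf{b}$. If the inequalities (\ref{eq:weak}) are strict, then $0<f_k<1$ on $X$, and $\bx^*\in(0,1)^K$.

\section{\textsc{Numerical Examples}}
\label{sect:examples}

The simulations in \cite{zzl} take $\alpha=1/2$ and $\beta_k=1/(2K)$, so that $q=K/(K+1)$. For any powers and gains satisfying (\ref{eq:weak}), either dynamic is then within $10^{-2}$ of the NE after $12$ rounds when $K=2$, and after $21$ rounds when $K=4$. This follows from (\ref{eq:bound}), since $(2/3)^{12}$ and $(4/5)^{21}$ are both below $10^{-2}$.

For SMBRD the factor $q$ can be attained. Suppose that $K\geq2$, that the $\beta_k$ are all equal, and that equality holds in (\ref{eq:weak}) for every $k$. Then $S$ sends $(s,\dots,s)$ to $(1-qs,\dots,1-qs)$. The NE has all coordinates equal to $1/(1+q)$, and along the diagonal each round multiplies the error by exactly $-q$.

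\section{\textsc{Conclusion}}
\label{sect:conclusion}

Under the weak-interference condition of Zhang, Zhang and Ling, a round of best responses maps the strategy cube affinely into a smaller cube. This one fact yields existence and uniqueness of the NE and geometric convergence of both dynamics. The scaling step needs affine best responses, so it does not address games with more than two players in which (\ref{eq:weak}) fails. For those games, the contraction methods of \cite{bt, spb} still provide sufficient conditions for convergence.

\end{document}
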